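# EXTREME ORDER STATISTICS AND THE CONVERGENCE OF DIRICHLET MIXTURES OF NORMALS WITH A COMMON BANDWIDTH

Claude

*Autonomous unpublished manuscript*

Consider the Bayes estimate $f_n$ of a univariate density $f$ under a Dirichlet location mixture of normals, with a normal base measure and a gamma prior on the common precision. For the conjugate form of this prior and every $f$, we show that $\int|f_n-f|\to0$ almost surely, or in probability, if and only if $\max_{i\le n}|X_i|/\sqrt n\to0$ in the same sense. Strong consistency is thus equivalent to a finite variance. The same holds for the product form of the prior if $\int f\log_+f<\infty$. For densities of order $(1+|x|)^{-\nu-1}$, $2<\nu<6$, with no normal component, we obtain a Hellinger rate that is sharp up to arbitrarily small powers of $n$ along a subsequence, and along the whole sequence under a regularity condition. For Student's density with $2<\nu<6$ degrees of freedom, the $L_1$ error is $n^{1/\nu-1/2+o(1)}$ in probability.

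*Key words and phrases.* Density estimation, Dirichlet process, posterior consistency, order statistics, bandwidth, rate of convergence.

## 1. Introduction.

Let $X,X_1,X_2,\dots$ be independent random variables with a common density $f$, and let $\phi_h$ be the $N(0,h^2)$ density. The Bayesian version of the kernel estimate [Ferguson (1983) and Lo (1984)] is based on the random density

$$p(x)=\sum_{k\ge1}\pi_k\,\phi_h(x-\theta_k).\tag{1.1}$$

Under the prior $\Pi$, the precision $h^{-2}$ is gamma with shape $a>0$ and rate $b>0$. Given $h$, the $\theta_k$ are i.i.d. $N(0,\tau_h^2)$, where, for a fixed $\tau>0$, either

$$\tau_h=\tau h\quad\text{(conjugate prior)}\tag{C}$$

or

$$\tau_h=\tau\quad\text{(product prior).}\tag{P}$$

The weights sum to one and are independent of $h$ and the $\theta_k$. For the Dirichlet process, $\pi_k=V_k\prod_{l<k}(1-V_l)$, with $V_k$ i.i.d. beta$(1,\alpha)$. Until Section 5 we assume only that, for some constant $C$,

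$$\Pi\big(\pi_k\ge(1-2/n)v_k,\ 1\le k\le K\big)\ge(nK)^{-CK}\tag{W}$$

whenever $n\ge4$, $K\ge1$, $v_k\ge0$ and $\sum v_k\le1$. Dirichlet and Pitman–Yor weights satisfy (W) (see Remark 1).

Write $m_n=\int\prod_{i\le n}p(X_i)\,d\Pi$ for the marginal likelihood, $\Pi_n$ for the posterior, $f_n=\int p\,d\Pi_n$ for the Bayes estimate, and $\|\cdot\|$ for the $L_1$ norm.

Sufficient conditions for the consistency of normal mixtures were given by Ghosal, Ghosh and Ramamoorthi (1999), Lijoi, Prünster and Walker (2005), Tokdar (2006) and Wu and Ghosal (2008). Following Schwartz (1965), they require $f$ to lie in the Kullback–Leibler support of $\Pi$. Bariletto and Walker (2026) show that, for priors including (C) and (P), this requirement and a logarithmic moment suffice. The support condition is usually checked from a moment of order larger than two, finite entropy and a local lower bound on $f$ [Ghosal and van der Vaart (2017), Example 7.4]. Nguyen (2026) shows that a second moment is necessary for Kullback–Leibler approximation by finite normal mixtures. These results do not say what the posterior does when the support condition fails, and we know of no earlier necessary and sufficient condition for its consistency.

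For the kernel estimate tuned by cross-validated likelihood, the corresponding question is decided by the sample extremes. Schuster and Gregory (1981) noticed that isolated observations keep the bandwidth large [see also Hall (1987)]. For compactly supported kernels, Broniatowski, Deheuvels and Devroye (1989) proved that stability of the extremes is necessary for consistency and, under monotone hazard rates, sufficient. They also showed that extremes in the Gumbel domain force a very slow rate.

One might expect (1.1) to escape this effect, because an outlier can be given a component of its own. Our first theorem shows that it does not. Put $M_n=\max_{i\le n}|X_i|$.

**THEOREM 1.** *Assume* (W). *Let $f$ be any density under* (C), *and any density with $\int f\log_+f<\infty$ under* (P). *The following are equivalent, the convergence being almost sure in all three statements or in probability in all three:*

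(i) $\Pi_n(\|p-f\|>\eta)\to0$ *for every* $\eta>0$;

(ii) $\|f_n-f\|\to0$;

(iii) $M_n/\sqrt n\to0$.

*Moreover, if $EX^2=\infty$, then $\limsup\|f_n-f\|=2$ almost surely.*

Recall that (iii) holds almost surely iff $EX^2<\infty$, and in probability iff $x^2P(|X|>x)\to0$. Thus these standard priors are inconsistent at the Cauchy density and at Student's density with two degrees of freedom. They are also consistent at some densities whose Kullback–Leibler divergence from almost every $p$ is infinite (see Remark 2).

When the variance is finite, the extremes may still set the rate. For exponentially decaying tails, Dirichlet location mixtures adapt to the smoothness of $f$ at nearly minimax rates [Shen, Tokdar and Ghosal (2013)]. Canale and De Blasi (2017) discuss the difficulty of extending such results to heavy tails. Suppose that, for some positive constants $c$ and $C$,

$$c\le(1+|x|)^{\nu+1}f(x)\le C\quad\text{for all }x,\qquad 2<\nu<6.\tag{F}$$

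Let $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$, and let

$$A(h)=\inf_\mu H^2(f,\phi_h\star\mu),$$

the infimum being over all probability measures. The function $A$ is continuous and nondecreasing, with $A(0+)=0$. It is positive exactly when $f$ has no normal component, that is, when $f$ is not of the form $\phi_h\star\mu$. Define

$$D_n(h)=\begin{cases}n^{2/\nu}h^{-2}&\text{under (C)},\\ n^{2/\nu}h^{2/\nu-1}+h^{-2}&\text{under (P)},\end{cases}\qquad r_n=\inf_{0<h\le1}\Big\{A(h)+\frac{D_n(h)}n\Big\}.\tag{1.2}$$

Here $n^{2/\nu}$ is the order of $M_n^2$. In (1.2), the cost of fitting the extremes takes the place of the usual variance term.

**THEOREM 2.** *Take Dirichlet weights and either* (C) *or* (P). *Let $f$ satisfy* (F) *and have no normal component, and let $\varepsilon>0$.*

(i) $\Pi_n\big(H^2(p,f)>n^\varepsilon r_n\big)\to0$ *in probability.*

(ii) $\Pi_n\big(H^2(p,f)<n^{-\varepsilon}r_n\big)\to0$ *in probability along a nonrandom subsequence. The whole sequence may be taken if*

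$$\log A(h')/\log A(h)\to1\quad\text{as }h\to0\text{ and }h'/h\to1.\tag{S}$$

*Along the same sequences, the corresponding upper and lower bounds hold for $H^2(f_n,f)$ with probability tending to one.*

Since $r_n\ge n^{2/\nu-1}$, no such $f$, however smooth, has a Hellinger rate polynomially better than $n^{1/\nu-1/2}$. This is the order of the ratio $M_n/\sqrt n$ in Theorem 1. If $A(h)=h^{2\beta+o(1)}$ with $\beta>0$, then (S) holds, and under (C) we have $r_n=n^{-(1-2/\nu)\beta/(\beta+1)+o(1)}$. For Student's densities, the ratio $M_n/\sqrt n$ gives the exact exponent.

**COROLLARY.** *Take Dirichlet weights and either* (C) *or* (P). *If $f$ is Student's density with $2<\nu<6$ degrees of freedom, then*

$$\frac{\log\|f_n-f\|}{\log n}\to\frac1\nu-\frac12\quad\text{in probability}.$$

With three degrees of freedom the error is $n^{-1/6+o(1)}$. An ordinary kernel estimate with bandwidth $n^{-1/5}$ attains $n^{-2/5}$ [Devroye and Györfi (1985), Chapter 5].

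The proofs compare the marginal likelihood with the cost of a facility location problem in which a center at $\theta$ costs $\theta^2$. An objective of this type, with a constant price per center, appears in the small-variance limit of Kulis and Jordan (2012). Sections 2–4 prove Theorem 1, and its assumptions are in force there. Section 5 proves Theorem 2 and the corollary. The letters $c,C$ denote positive constants that may depend on $f$ and on the prior.

## 2. A finite variance is necessary.

Let $N_0$ be the number of $i\le n$ with $|X_i|\le1$, and, for $j\ge1$, let $N_j$ be the number with $2^{j-1}<|X_i|\le2^j$. We call these groups of observations blocks. Put

$$W_n=\sum_{j\ge0}4^jN_j^{1/3},\qquad S_n=n+\sum_{i\le n}|X_i|.$$

For $J\subset\{1,\dots,n\}$ and $u>0$, define

$$Q_J(u)=\min_\Theta\Big\{\sum_{\theta\in\Theta}\theta^2+u^{-2}\sum_{i\in J}d(X_i,\Theta)^2\Big\},\qquad F_J(h)=\frac{Q_J(h/\tau_h)}{2\tau_h^2},\tag{2.1}$$

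where $\Theta$ runs over finite sets and $d$ denotes distance. Some minimizer has at most $|J|$ points, and $F_J$ is nonincreasing. Write $Q_n=Q_{\{1,\dots,n\}}(1)$ and $u_n=\{(1+Q_n)/n\}^{1/2}$. We have

$$Q_n\ge M_n^2/2,\qquad Q_J(u)\le\sum_j4^j\min\{N_j,\ 3(N_j/u^2)^{1/3}\}.\tag{2.2}$$

The first bound follows from $\theta^2+(x-\theta)^2\ge x^2/2$. For the second, serve an occupied block $j$ either by its own points, or by the midpoints of $k=\lceil(N_j/u^2)^{1/3}\rceil$ equal subintervals of $[-2^j,2^j]$. If $k=1$, the only center is $0$ and costs nothing. Otherwise $k\le2(N_j/u^2)^{1/3}$.

Finally, with $C_0$ the absolute constant of Lemma 3 below, let

$$G_n(\varepsilon)=\{W_n\le C_0M_n^2,\ S_n\le\varepsilon M_n^2\}.$$

**THEOREM 3.** *For each $\eta>0$ there is an $\varepsilon>0$ such that, almost surely, $\|f_n-f\|>2-\eta$ for all large $n$ at which $G_n(\varepsilon)$ occurs. In particular, $EX^2=\infty$ implies that $\limsup\|f_n-f\|=2$ almost surely.*

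**PROOF.** The second statement follows from the first and Lemma 3(B). Since $p\le1/h$, we have for every $L>0$

$$\|f_n-f\|=2-2\int\min(f_n,f)\ge2-2\int\min(f,1/L)-2\Pi_n(h\le L).$$

It therefore suffices to find, for each $L$, an $\varepsilon$ such that

$$1_{G_n(\varepsilon)}\Pi_n(h\le L)\to0\quad\text{a.s.}\tag{2.3}$$

On $G_n(\varepsilon)$, (2.2) gives $u_n^2\ge1/(2\varepsilon)$. Under (C), (2.3) thus follows from Lemma 1(A).

Assume (P). For each $i\le n$, the ratio

$$\int_{h\le L}p(X_i)\prod_{l\ne i}\frac{p(X_l)}{f(X_l)}\,d\Pi\Big/\int_{h\le L}p(X_i)\,d\Pi$$

has mean at most one. By the Borel–Cantelli lemma, almost surely all $n$ ratios are eventually at most $n^3$. Given $h$, the prior mean of $p$ is the $N(0,\tau^2+h^2)$ density. Also, $\sum_{l\le n}\log_+f(X_l)\le Cn$ eventually. Choosing $i$ with $|X_i|=M_n$, we obtain, almost surely for large $n$,

$$\log\int_{h\le L}\prod_{i\le n}p(X_i)\,d\Pi\le Cn-\frac{M_n^2}{2(\tau^2+L^2)}.\tag{2.4}$$

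To bound $m_n$ from below, fix $s\ge1$. For each occupied block, let $k_j=\min\{2^j,\lceil(N_j/s^2)^{1/3}\rceil\}$. Put weight $2^{-j-1}/k_j\ge2^{-2j-1}$ at each midpoint of $k_j$ equal subintervals of $[-2^j,2^j]$, and let $q$ be the resulting mixture with bandwidth $s$. For $X_i$ in block $j$,

$$-\log q(X_i)\le(2j+1)\log2+\log(s\sqrt{2\pi})+\frac{4^j}{2k_j^2s^2}.$$

We have $N_j4^j/(k_js)^2\le N_j+4^j(N_j/s^2)^{1/3}$. As in (2.2), the squares of the centers of block $j$ sum to at most $2\cdot4^j(N_j/s^2)^{1/3}$. Since $N_j\le2^{1-j}S_n$, there are at most $CS_n^{1/3}$ centers in all. Lemma 2 now gives

$$-\log m_n\le Cs^{-2/3}W_n+C_sS_n,\tag{2.5}$$

where $C$ does not depend on $s$. Take first $s$ large and then $\varepsilon$ small. By (2.4) and (2.5), $\Pi_n(h\le L)\le e^{-n}$ on $G_n(\varepsilon)$ for large $n$. This proves (2.3). □

We now prove the three lemmas. The first two hold for arbitrary data. Their leading terms agree exactly, which will matter in Section 5.

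**LEMMA 1.** (A) *Under* (C), *there are a constant $c_1\in(0,1]$ and a nonrandom sequence $\gamma_n\to0$ such that $\Pi_n(h<c_1u_n)\le\gamma_n$.*

(B) *Under* (C) *or* (P), *for $n\ge2$, $1/n\le s\le1$ and $J\subset\{1,\dots,n\}$,*

$$\log\int_{h\le s}\prod_{i\in J}p(X_i)\,d\Pi\le-F_J(s)-\frac b{s^2}+C(|J|+1)\log n.$$

**PROOF.** Expand the product, and group together the indices assigned to the same component. This gives a random partition of $J$ whose prior law does not depend on $h$. Given $h$ and the partition, a group $I$ contributes the factor

$$(2\pi h^2)^{-|I|/2}\Big(1+\frac{|I|\tau_h^2}{h^2}\Big)^{-1/2}\exp\Big(-\min_\theta\Big\{\frac{\theta^2}{2\tau_h^2}+\sum_{i\in I}\frac{(X_i-\theta)^2}{2h^2}\Big\}\Big).$$

The minima of the different groups add up to at least $F_J(h)$.

Under (C), the middle factor does not depend on $h$. Given the whole sample and its partition, $h^{-2}$ is then gamma with shape $a+n/2$ and rate at least $b+\frac12\min(1,\tau^{-2})Q_n\ge c_1^2(1+Q_n)$. This proves (A), with $\gamma_n$ the probability that a gamma variable of shape $a+n/2$ and rate one exceeds $n$.

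In (B), the integral is at most $e^{-F_J(s)}\int_{h\le s}h^{-|J|}d\Pi$. With $\lambda=s^{-2}\in[1,n^2]$ and $k=a+|J|/2$,

$$\int_{h\le s}h^{-|J|}d\Pi\le C\int_\lambda^\infty y^ke^{-by}dy\le C\lambda^ke^{-b\lambda}\int_0^\infty(1+y)^ke^{-by}dy\le e^{-b\lambda}n^{C(|J|+1)}.\quad□$$

**LEMMA 2.** *Fix $s_0\ge1$. Let $n\ge4$, $n^{-2}\le s\le s_0$ and $q=\sum_{k\le K}v_k\phi_s(\cdot-t_k)$, where $v_k\ge0$ and $\sum v_k\le1$. Then*

$$\log m_n\ge\sum_{i\le n}\log q(X_i)-\sum_{k\le K}\frac{t_k^2}{2\tau_s^2}-\frac b{s^2}-C_{s_0}K\log(nK).$$

**PROOF.** For $s<h$, the Cauchy–Schwarz inequality gives $y^2/h^2\le x^2/s^2+(x-y)^2/(h^2-s^2)$. Hence

$$\phi_s(x)\le\frac hs\exp\Big\{\frac{(x-y)^2}{2(h^2-s^2)}\Big\}\phi_h(y).\tag{2.6}$$

Restrict the prior to the event on which $1+1/n\le h/s\le1+2/n$ and, for all $k\le K$, $|\theta_k-t_k|\le s/n$ and $\pi_k\ge(1-2/n)v_k$. There, (2.6) gives $p\ge(1-2/n)e^{-3/n}q$, so that $\prod p(X_i)\ge c\prod q(X_i)$.

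With constants depending on $s_0$, the condition on $h$ has probability at least $cn^{-3}e^{-b/s^2}$. Given such an $h$, Jensen's inequality and $\tau_h\ge\tau_s$ show that the condition on $\theta_k$ has probability at least

$$\frac{2s}{n\tau_h\sqrt{2\pi}}\exp\Big(-\frac{t_k^2+s^2/n^2}{2\tau_h^2}\Big)\ge cn^{-3}\exp\Big(-\frac{t_k^2}{2\tau_s^2}\Big).$$

An application of (W) finishes the proof. □

**LEMMA 3.** *There is an absolute constant $C_0$ such that the following hold for all $\varepsilon>0$.*

(A) *If $x^2P(|X|>x)$ does not tend to zero, then $\limsup P(G_n(\varepsilon))>0$.*

(B) *If $EX^2=\infty$, then almost surely $G_n(\varepsilon)$ occurs infinitely often.*

**PROOF.** Let $T(x)=x^2P(|X|>x)$ and $T^*(x)=\max\{1,\sup_{0\le y\le x}T(y)\}$. Suppose that $x\ge1$ and $nT^*(x)\le x^2/4$. Then $P(M_{n-1}>x)\le1/4$, and $EN_j\le4^{-j}x^2$ whenever $2^j<2x$. By Jensen's inequality,

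$$E(W_{n-1};M_{n-1}\le x)\le\sum_{2^j<2x}4^{2j/3}x^{2/3}\le Cx^2.$$

Furthermore, $E\min(|X|,x)\le\int_0^\infty\min\{1,T^*(x)/y^2\}\,dy=2T^*(x)^{1/2}$. By Markov's inequality, there is an absolute constant $C_1$ such that

$$B_n=\{M_{n-1}\le x,\ W_{n-1}\le C_1x^2,\ S_{n-1}\le C_1nT^*(x)^{1/2}\}$$

has probability at least $1/2$. Put $C_0=C_1+4$.

Call such a pair $(n,x)$ admissible if also $C_1nT^*(x)^{1/2}\le\varepsilon x^2/2$, and $1+y\le\varepsilon y^2/2$ for all $y\ge x$. For an admissible pair, $B_n\cap\{|X_n|>x\}\subset G_n(\varepsilon)$, because adding $X_n$ increases $W_{n-1}$ by at most $4X_n^2$. The single observation beyond $x$ may have any of $n$ indices. Therefore

$$P(G_n(\varepsilon))\ge\tfrac12nP(|X|>x).\tag{2.7}$$

*Case 1: $T$ is unbounded.* Choose $x_k\to\infty$ with $T(x_k)\ge T^*(x_k)/2\to\infty$, and let $n_k=\lfloor x_k^2/(4T^*(x_k))\rfloor$. Then $n_k\to\infty$, and $(n_k,x_k)$ is eventually admissible. The right side of (2.7) is at least $1/16-o(1)$. This proves (A), and (B) follows from the Hewitt–Savage zero–one law.

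*Case 2: $T$ is bounded.* For a large constant $\lambda$, the pair $(n,x_n)$ with $x_n=\sqrt{\lambda n}$ is eventually admissible. The right side of (2.7) equals $T(x_n)/(2\lambda)$, and $T\le2T(x_n)$ on $[x_n,x_{n+1}]$. This proves (A).

If $EX^2=\infty$, the numbers $z_n=P(|X|>x_n)$ have an infinite sum. Starting the sums at a large index, the ratio $\sum_{n\le N}z_n1_{B_n}/\sum_{n\le N}z_n$ lies in $[0,1]$ and has mean at least $1/2$. It is thus at least $1/4$ with probability at least $1/3$, and so $P(\sum z_n1_{B_n}=\infty)\ge1/3$. By Lévy's conditional Borel–Cantelli lemma, $B_n\cap\{|X_n|>x_n\}$ occurs infinitely often with positive probability. The Hewitt–Savage law gives (B). □

## 3. A finite variance is sufficient.

Under (C) the entropy of $f$ may be infinite, and then $\prod f(X_i)$ is far larger than $m_n$. We therefore compare likelihoods with those of histograms. For $w$ an integer power of 2, let $g_w$ be the histogram of the sample on the cells $[jw,(j+1)w)$, and put

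$$\Lambda_n(w)=\frac1n\sum_{i\le n}\log g_w(X_i)=\int g_w\log g_w.$$

**THEOREM 4.** *Assume that $E|X|<\infty$. With probability one, $\Pi_n(\|p-f\|>\eta)\to0$ for all $\eta>0$ along every subsequence on which $Q_n/n\to0$. If $EX^2<\infty$, then $Q_n/n\to0$ almost surely.*

**PROOF.** We start with the last statement. By (2.2) and the bound $N_j\le4^{1-j}(n+\sum X_i^2)$,

$$Q_n\le3W_n\le C\Big(n+\sum_{i\le n}X_i^2\Big)^{1/3}(1+M_n)^{4/3}=o(n)\quad\text{a.s.}$$

Let $w_0$ be the power of 2 in $[n^{-3/4},2n^{-3/4})$. A histogram with nonrandom width $w\to0$ and $nw\to\infty$ is strongly $L_1$-consistent for every density [Devroye and Györfi (1985), Chapter 3]. Hence $\|g_{w_0}-f\|\to0$ a.s. Let $\bar f_w$ be obtained by averaging $f$ over the cells of width $w$. Averaging is a contraction, so $\|g_w-f\|\le\|g_{w_0}-f\|+\|\bar f_w-f\|$ for $w\ge w_0$. Thus, outside a single null set,

$$\|g_w-f\|\to0\quad\text{whenever }w_0\le w\to0.\tag{3.1}$$

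Work along a subsequence on which $u_n\to0$. Fix $\eta\in(0,1]$ and put $\delta=\eta^2/64$. With $C_\delta$ as in Lemma 5 below, choose $\lambda\ge1$ such that $C_\delta/\lambda^2\le\delta$. Let $w_+$ be the power of 2 in $[\lambda u_n,2\lambda u_n)$. That lemma gives

$$n^{-1}\log m_n\ge\Lambda_n(w_+)-2\delta-o(1).\tag{3.2}$$

We claim that there are $h_n$ and $w_-\to0$, with $w_0\le w_-\le\delta h_n$, such that

$$\Pi_n(h<h_n)\to0\quad\text{and}\quad\Lambda_n(w_-)\le\Lambda_n(w_+)+o(1).\tag{3.3}$$

Granting this, Lemma 4 and (3.1)–(3.3) give, for large $n$,

$$n^{-1}\log\Pi_n(\|p-f\|>\eta,\ h\ge h_n)\le4\delta-\tfrac12(\eta-4\delta)^2+o(1)\le-\eta^2/4,$$

which proves the theorem.

*Proof of (3.3) under* (C). Take $h_n=c_1u_n$, and let $w_-$ be the power of 2 in $(\delta h_n/2,\delta h_n]$. Since $u_n\ge n^{-1/2}$, eventually $w_-\ge w_0$. The first assertion is Lemma 1(A). The ratio $w_+/w_-$ is bounded, and $g_{w_-}\le(w_+/w_-)g_{w_+}$. By $\log y\le y-1$ and (3.1),

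$$\Lambda_n(w_-)-\Lambda_n(w_+)=\int g_{w_-}\log\frac{g_{w_-}}{g_{w_+}}\le\frac{w_+}{w_-}\|g_{w_-}-g_{w_+}\|\to0.$$

*Proof of (3.3) under* (P). Take $h_n=n^{-2/3}$ and $w_-=w_0$. Here $\int f\log f$ is finite. Kullback–Leibler divergence from the density $e^{-|x|}/2$ is lower semicontinuous in $L_1$, and $\int|x|g_{w_+}\to E|X|$. By (3.1),

$$\liminf\Lambda_n(w_+)\ge\int f\log f.$$

In particular, $m_n\ge e^{-Cn}$ eventually. Lemma 1(B), with $J=\{1,\dots,n\}$ and $s=h_n$, then gives $\Pi_n(h<h_n)\le\exp(-bn^{4/3}+Cn\log n)$.

It remains to show that $\limsup\Lambda_n(w_0)\le\int f\log f$ a.s. Eventually $S_n\le Cn$. In that case, at most $C(n/w_0)^{1/2}\le Cn^{7/8}$ cells are occupied, and they lie in $[-Cn,Cn]$. So $g_{w_0}$ belongs to a nonrandom family of $e^{o(n)}$ densities. For any fixed density $g$ and $t>0$, Markov's inequality gives $P\{\prod(g/f)(X_i)\ge e^{nt}\}\le e^{-nt}$. A union bound, the Borel–Cantelli lemma and the strong law complete the proof. □

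**LEMMA 4.** *Let $p=\phi_h\star\mu$, $0<\delta\le1$ and $w\le\delta h$. Then*

$$\frac1n\sum_{i\le n}\log p(X_i)\le\Lambda_n(w)+2\delta-\tfrac12\big(\|p-g_w\|-4\delta\big)_+^2.$$

**PROOF.** Let $\bar p$ be obtained by averaging $\phi_{(1+\delta)h}\star\mu$ over the cells of width $w$. By (2.6), $p\le e^{2\delta}\bar p$. Both are densities, so $\|p-\bar p\|\le4\delta$. Since $\bar p$ is constant on cells, Pinsker's inequality gives

$$\frac1n\sum_{i\le n}\log\bar p(X_i)=\Lambda_n(w)-\int g_w\log\frac{g_w}{\bar p}\le\Lambda_n(w)-\tfrac12\|g_w-\bar p\|^2.\quad□$$

**LEMMA 5.** *For each $\delta\in(0,1]$ there are constants $C_\delta$ and $n_\delta$ such that, if $n\ge n_\delta$, $w\le1$ and $V=(1+Q_n)/w^2\le n$, then*

$$\log m_n\ge n\Lambda_n(w)-n\delta-C_\delta(V+V^{1/3}\log n).$$

**PROOF.** Smooth the uniform density on $[-\delta/4,1+\delta/4]$ by a narrow normal kernel and take a Riemann sum. This produces $r\in(0,1]$ and $y_1,\dots,y_N\in[-1,2]$, depending only on $\delta$, such that $\omega(x)=N^{-1}\sum_l\phi_r(x-y_l)\ge e^{-\delta}$ on $[0,1]$. Consequently,

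$$\omega(x+j)\ge\exp(-\delta-C_\delta j^2),\qquad x\in[0,1],\ j\in\mathbb Z.\tag{3.4}$$

Let $\Theta$ attain $Q_n$. Put $Z_i=\lfloor X_i/w\rfloor$ and $U=\{\lfloor\theta/w\rfloor+l:\theta\in\Theta,\ l=-1,0,1\}$. Then $d(Z_i,U)\le d(X_i,\Theta)/w$, and

$$\sum_{j\in U}j^2+\sum_{i\le n}d(Z_i,U)^2\le CV.$$

The elements of $U$ are distinct integers, so $|U|\le CV^{1/3}$. For each integer $z$, let $j(z)$ be a nearest point of $U$, and define

$$q(x)=\frac1{nw}\sum_{i\le n}\omega\big(x/w-j(Z_i)\big).$$

Keeping only the terms from the cell of $X_i$ and using (3.4), we get

$$q(X_i)\ge g_w(X_i)\exp\{-\delta-C_\delta d(Z_i,U)^2\}.$$

Now $q$ is a normal mixture with bandwidth $s=rw\le1$ and at most $N|U|$ centers $t_k$, each of the form $w(j+y_l)$ with $j\in U$. Under either prior, $\tau_s\ge\tau s$. Hence $\sum t_k^2/\tau_s^2+b/s^2\le C_\delta V$, and Lemma 2 gives the result. □

By convexity, (i) implies (ii) in Theorem 1. Theorems 3 and 4 therefore prove its almost sure version.

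## 4. Convergence in probability.

Suppose that $M_n/\sqrt n$ does not tend to zero in probability. By Theorem 3 and Lemma 3(A), $\limsup P(\|f_n-f\|>1)>0$. Thus (ii) implies (iii).

Conversely, let $x^2P(|X|>x)\to0$. Then $E|X|<\infty$, $P(M_n\le\sqrt n)\to1$, and $EN_j\le n4^{-j}\varepsilon_j$ for a sequence $\varepsilon_j\to0$. By (2.2) and Jensen's inequality,

$$E(Q_n;M_n\le\sqrt n)\le3n^{1/3}\sum_{2^j\le2\sqrt n}4^{2j/3}\varepsilon_j^{1/3}=o(n).$$

So $Q_n/n\to0$ in probability. Every subsequence has a further subsequence on which this convergence is almost sure, and Theorem 4 applies to the latter. Thus (iii) implies (i), and the proof of Theorem 1 is complete. □

**REMARK 1.** Let the $V_k$ be independent beta$(1-\sigma,\alpha+k\sigma)$, with $0\le\sigma<1$ and $\alpha>-\sigma$. These give the Pitman–Yor weights, and $\sigma=0$ is the Dirichlet case. With $\rho_k=1-\pi_1-\dots-\pi_k$, the joint density of $\pi_1,\dots,\pi_K$ is

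$$\rho_K^{\alpha+K\sigma-1}\prod_{k<K}\rho_k^{-1}\prod_{k\le K}\frac{\pi_k^{-\sigma}}{B(1-\sigma,\alpha+k\sigma)}\ge c^K\rho_K^{\alpha+K\sigma}.$$

In (W) we may assume that $\sum v_k=1$. On the box $0\le\pi_k-(1-2/n)v_k\le1/(nK)$, we have $\rho_K\ge1/n$. Integrating over this box proves (W).

**REMARK 2.** Almost every $p$ is bounded and has $\int e^{tx^2}p<\infty$ for some $t>0$. Hence $\int f\log(f/p)=\infty$ for almost every $p$ if $\int f\log_+f=\infty$ or $EX^2=\infty$. Theorem 1 still gives strong consistency under (C) at all densities with infinite entropy and finite variance. For $f(x)$ proportional to $(1+|x|)^{-3}/\log(2+|x|)$, both priors are consistent in probability, although $\limsup\|f_n-f\|=2$ almost surely.

## 5. Slow rates of Bayes estimates: Polynomial tails.

The assumptions of Theorem 2 are now in force. We call a sequence of sets *negligible* if its posterior probability is $o_P(1/n)$. Since $\nu<6$, the number $\zeta=2/\nu-3/(\nu+3)$ is positive. Fix $0<\varepsilon<\zeta/3$.

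For large $n$, there is a unique $s=s_n\in(0,1)$ such that

$$nA(s)=n^{-\varepsilon}D_n(s),\tag{5.1}$$

and $s_n\to0$. Write $D=D_n(s)$. We have $n^{2/\nu}\le D\le2n^{1+\varepsilon}$, so that $s\ge n^{-2/3}$ for large $n$. Treating $h\le s$ and $h\ge s$ separately in (1.2), we find that

$$n^{-1-\varepsilon}D\le r_n\le2D/n.\tag{5.2}$$

Put

$$\delta=n^{-\varepsilon/2},\qquad s'=s(1+\delta)^{-1/2},\qquad x_0=(ns\tau_s^2/\tau^2)^{1/(\nu+3)},\qquad J=\{i\le n:|X_i|>x_0\}.$$

**PROOF OF THEOREM 2.** We begin with (ii). By Lemmas 6 and 7 below, with probability tending to one,

$$\log\Pi_n(h\le s')\le-n^{-\varepsilon/2}(\log n)^{-C}D+n^{-\varepsilon}D\log^4n.$$

Hence $\{h\le s'\}$ is negligible. On its complement, $H^2(p,f)\ge A(s')$. Moreover, $f_n$ is within $o_P(1/n)$ in $L_1$ of a density of the form $\phi_{s'}\star\mu$, so that $H(f_n,f)\ge A(s')^{1/2}-o_P(n^{-1/2})$.

By (5.1) and (5.2), $A(s)\ge n^{-\varepsilon}r_n/2$. Thus (ii) holds, with $3\varepsilon$ in place of $\varepsilon$, along those $n$ for which

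$$A(s_n')\ge n^{-\varepsilon}A(s_n).\tag{5.3}$$

Under (S), this is true for all large $n$, because $A(s_n)\ge1/n$. In general, suppose that (5.3) fails for all large $n$. Then eventually

$$A(s_n')<n^{-1-2\varepsilon}D_n(s_n)\le(2n)^{-1-\varepsilon}D_{2n}(s_n'),$$

whence $s_{2n}\ge s_n'=s_n(1+n^{-\varepsilon/2})^{-1/2}$. Iterating along the powers of 2 contradicts $s_n\to0$. This proves (ii).

For (i), we show that $\{H^2(p,f)>n^{3\varepsilon}r_n\}$ is negligible. The bound for $f_n$ then follows by convexity, after increasing $\varepsilon$. By (5.2), this set is empty for large $n$ if $D>n^{1-\varepsilon}$, so assume that $D\le n^{1-\varepsilon}$. Lemmas 6 and 7 give, with probability tending to one,

$$m_n\ge e^{-D\log n}\prod_{i\le n}f(X_i).\tag{5.4}$$

The rest is the testing argument of Ghosal, Ghosh and van der Vaart (2000), with a stick-breaking sieve as in Shen, Tokdar and Ghosal (2013).

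Since $p\le1/h$, the set $\{h>L\}$ is negligible if $\log L>1-\int f\log f$. Let $K=\lceil D\log^2n\rceil$. Within $\{h\le L\}$, define the sieve by

$$h\ge1/n,\qquad\max_{k\le K}|\theta_k|\le n,\qquad\sum_{k>K}\pi_k\le1/n.$$

For large $n$, each condition fails with prior probability at most $e^{-K}$. For the last one, note that $-\log\sum_{k>K}\pi_k$ is gamma with shape $K$ and rate $\alpha$, so the probability is at most $(\alpha\log n)^K/K!$. By (5.4) and Markov's inequality, the complement of the sieve is negligible.

Rounding $h$ and the first $K$ centers and weights covers the sieve by $n^{CK}$ balls of $L_1$ radius $C/n$, hence of Hellinger radius $C/\sqrt n$. We use the following result of Le Cam and Birgé [Ghosal and van der Vaart (2017), Appendix D]. If $H(f,q)\ge t$, there is a test with error probability at most $e^{-cnt^2}$ under $f$ and under every $p$ with $H(p,q)\le t/2$, where $c$ is absolute.

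Take $nt^2=K\log^2n$ and combine these tests over the centers $q$ with $H(f,q)\ge t$. The combined test has level tending to zero. Its error is at most $e^{-K}$ at each $p$ in the sieve with $H(p,f)>2t$. By (5.4), Fubini's theorem and Markov's inequality, the set of such $p$ is negligible. Finally, $4t^2\le n^{3\varepsilon}r_n$ for large $n$, by (5.2). □

**LEMMA 6.** *With $\ell_n=\sum_{i\le n}\log f(X_i)$,*

$$\log m_n\ge\ell_n-F_J(s)-b/s^2-O_P(n^{-\varepsilon}D\log^3n),\tag{5.5}$$

$$\log\int_{h\le s'}\prod_{i\le n}p(X_i)\,d\Pi\le\ell_n-F_J(s')-b/s'^2+O_P(n^{-\varepsilon}D\log n).\tag{5.6}$$

**PROOF.** Let $R=nx_0^{-\nu}=\tau^2x_0^3/(s\tau_s^2)$. This equals $n^{3/(\nu+3)}s^{-3\nu/(\nu+3)}$ under (C), and $(ns)^{3/(\nu+3)}/s$ under (P). Using $\nu<6$ and $n^{-2/3}\le s\le1$, we obtain in both cases

$$n^{1/(\nu+3)}\le x_0/s\le R\le n^{-\zeta/3}D=o(n),\qquad E|J|\le CR.\tag{5.7}$$

To prove (5.6), condition on $J$ and $(X_i)_{i\in J}$. For every $p$, the conditional mean of $\prod_{i\notin J}(p/f)(X_i)$ is at most $P(|X|\le x_0)^{-n}\le e^{CR}$. On the event $M_n\le n$, whose probability tends to one, $-\sum_{i\in J}\log f(X_i)\le C|J|\log n$. Now (5.6) follows from Lemma 1(B), Markov's inequality and (5.7).

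To prove (5.5), choose $\mu$ with $H^2(f,\phi_s\star\mu)\le A(s)+1/n$. Let $\mu^*=(1-1/n)\mu+n^{-1}f\,dx$ and $p^*=\phi_s\star\mu^*$. By (F), $p^*\ge cf/n$, and by convexity, $H^2(f,p^*)\le A(s)+3/n$. For any two densities,

$$\int f\log(f/p^*)\le C\{1+\log\sup(f/p^*)\}H^2(f,p^*)$$

[Birgé and Massart (1998), Lemma 5]. The negative part of $\sum\log(f/p^*)(X_i)$ has mean at most one. Applying Markov's inequality to its positive part, we get

$$\sum_{i\le n}\log p^*(X_i)\ge\ell_n-O_P\big(\{nA(s)+1\}\log n\big).\tag{5.8}$$

We discretize $\mu^*$ by matching moments, as in Ghosal and van der Vaart (2001). Discard its mass outside $[-2x_0,2x_0]$, and cut this interval into at most $Cx_0/s$ pieces of length at most $s$. Let $k=\lceil\log^2n\rceil$. By Carathéodory's theorem, the restriction of $\mu^*$ to each piece can be replaced by a measure with at most $k+1$ atoms in that piece and the same moments of orders $0,\dots,k-1$. Let $q_0$ be the resulting mixture with bandwidth $s$.

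Fourier inversion gives $|\phi_1^{(k)}|\le(2k)^{k/2}$. By Taylor's formula, for $|x|\le x_0$,

$$|q_0(x)-p^*(x)|\le\phi_s(x_0)+2s^{-1}(2k)^{k/2}/k!.$$

This is smaller than every power of $1/n$, while $p^*\ge cn^{-2}$ on $[-x_0,x_0]$. So $q_0\ge(1-1/n)p^*$ there for large $n$. The mixture $q_0$ has at most $CR\log^2n$ centers $t_l$, and $\sum t_l^2/\tau_s^2\le CR\log^2n$.

Let $\Theta$ attain $F_J(s)$, with $|\Theta|\le|J|$, and put

$$q=(1-1/n)q_0+n^{-2}\sum_{\theta\in\Theta}\phi_s(\cdot-\theta).$$

Use the first term for $i\notin J$ and the second for $i\in J$. Since $p^*\le n$,

$$\sum_{i\le n}\log q(X_i)\ge\sum_{i\le n}\log p^*(X_i)-\sum_{i\in J}\frac{d(X_i,\Theta)^2}{2s^2}-C(|J|+1)\log n.$$

Lemma 2, together with (5.1), (5.7) and (5.8), gives (5.5). □

**LEMMA 7.** *We have $F_J(s)+b/s^2=O_P(D)$. For some constant $C$, with probability tending to one,*

$$F_J(s')+b/s'^2-F_J(s)-b/s^2\ge\delta(\log n)^{-C}D.$$

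**PROOF.** Put $\kappa(u)=(nu)^{2/\nu}/u$. By (F), $EN_j\le Cn2^{-\nu j}$. In (2.2), use the first term of the minimum when $2^j>(nu)^{1/\nu}$, and the second otherwise. Because $2<\nu<6$, both geometric sums are dominated by their terms at the dividing point. Thus

$$EQ_J(u)\le C\kappa(u)\quad\text{if }nu\ge1,\tag{5.9}$$

which gives the first assertion.

Under (C), $F_J(s')-F_J(s)=\delta F_J(s)$. With probability tending to one, $M_n^2\ge n^{2/\nu}/\log n>x_0^2$, and then $F_J(s)\ge cM_n^2/s^2$. This proves the second assertion in this case.

Under (P), let $u=s/\tau$ and $v=u(\log n)^{-k}$, where $k(1-2/\nu)=3$. Put $x=(nv)^{1/\nu}$, which exceeds $x_0$ for large $n$, and let $\eta=(\log n)^{-1/3}$. The number of observations in $[x,2x]$ is binomial with mean of order $1/v\to\infty$. The expected number of pairs among them at distance less than $\eta vx$ is at most $C\eta/v$. With probability tending to one, at least $c/v$ of them are therefore pairwise $\eta vx$ apart.

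Consider any $\Theta$ in the definition of $Q_J(v)$. If one of these points is at distance at least $\eta vx/2$ from $\Theta$, it costs at least $\eta^2x^2/4$. Otherwise it has a center within that distance, which costs at least $x^2/4$, and distinct points have distinct such centers. Hence, with probability tending to one,

$$Q_J(v)\ge c\eta^2\kappa(v)\ge\kappa(u)\log^2n.$$

By (5.9), $Q_J(u)\le\kappa(u)\log n$ with probability tending to one.

As a minimum of affine functions of $u^{-2}$, $Q_J$ is concave in $u^{-2}$. It follows that

$$Q_J\big(u(1+\delta)^{-1/2}\big)-Q_J(u)\ge\delta(\log n)^{-2k}\{Q_J(v)-Q_J(u)\}\ge\delta(\log n)^{-2k}\kappa(u).$$

Since $b/s'^2-b/s^2=\delta b/s^2$ and $D\le C\{\kappa(u)+s^{-2}\}$, the proof is complete. □

**PROOF OF THE COROLLARY.** By Lemma 8 below, $A$ is positive, (S) holds and $r_n=n^{2/\nu-1+o(1)}$. The upper bound follows from Theorem 2 and $\|f_n-f\|\le2H(f_n,f)$.

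The proof of Theorem 2 shows that $f_n$ is within $o_P(1/n)$ of a density $\phi_{s'}\star\mu$, where $s'\to0$ and $A(s')\ge n^{-2\varepsilon}r_n/2$. By Lemma 8, the $L_1$ distance from this density to $f$ is at least $A(s')^{1/2+o(1)}$. As $\varepsilon$ is arbitrarily small, the lower bound follows. □

**LEMMA 8.** *For Student's density with $2<\nu<6$ degrees of freedom, both $A(h)^{1/2}$ and $\inf_\mu\|f-\phi_h\star\mu\|$ are $\exp\{-(2\nu+o(1))/h^2\}$ as $h\to0$.*

**PROOF.** Since the $L_1$ distance is at most $2H$, it suffices to bound the second quantity from below and the first from above. We have $f=\int_0^\infty\phi_{\sqrt v}\,\xi(v)\,dv$, where $\xi(v)=cv^{-\nu/2-1}e^{-\nu/(2v)}$. The characteristic function of $f$ is $\psi(t)=\int e^{-vt^2/2}\xi(v)\,dv$.

Restricting $v$ to $[\sqrt\nu/t,\sqrt\nu/t+t^{-2}]$ shows that $\psi(t)\ge ce^{-\sqrt\nu t}$ for large $t$. Take $\rho>\sqrt\nu$ and $t=2\rho/h^2$. For small $h$ and all $\mu$,

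$$\|f-\phi_h\star\mu\|\ge\psi(t)-e^{-h^2t^2/2}\ge e^{-2\rho^2/h^2}.$$

For the upper bound, take $0<\rho<\sqrt\nu$. The part $v\ge2h^2$ of the mixture equals $\phi_h\star g$, where $g=\int_{2h^2}^\infty\phi_{\sqrt{v-h^2}}\,\xi(v)\,dv$. Restricting $v$ to $[1+x^2,2(1+x^2)]$ shows that $g\ge cf$, uniformly in small $h$.

The remaining part has Fourier transform $\psi_1(t)=\int_0^{2h^2}e^{-vt^2/2}\xi(v)\,dv$. Since $\nu/(2v)+vt^2/2\ge\rho|t|+(\nu-\rho^2)/(2v)$, there are constants depending on $\rho$ such that

$$|\psi_1^{(l)}(t)|\le C(1+|t|)^7e^{-\rho|t|}e^{-c/h^2},\qquad0\le l\le7.\tag{5.10}$$

Let $t_0=2\rho/h^2$. Choose a smooth even function $\chi$ that equals one for $|t|\le t_0-1$ and zero for $|t|\ge t_0$, with derivatives bounded uniformly in $h$. Let $g_1$ have Fourier transform $\psi_1(t)e^{h^2t^2/2}\chi(t)$.

On $|t|\le t_0$ we have $h^2t^2/2\le\rho|t|$. By (5.10) and integration by parts, $\sup_x(1+|x|)^7|g_1(x)|\to0$ as $h\to0$. Since $\nu+1<7$ and $\int g_1=\psi_1(0)$, the function $g+g_1$ is a probability density for small $h$.

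The difference $f-\phi_h\star(g+g_1)$ has Fourier transform $\psi_1(1-\chi)$. By (5.10) and the same argument, its modulus is at most $e^{-2\rho^2/h^2}f$ for small $h$. As $H^2(f,q)\le\int(f-q)^2/f$, we conclude that $A(h)\le e^{-4\rho^2/h^2}$. □

**REMARK 3.** For the Cauchy density, $M_n^2/n\to\infty$ almost surely. Under (C), Lemma 1(A) and (2.2) then give $\|f_n-f\|\to2$ almost surely along the whole sequence.

**REMARK 4.** The results concern one dimension, a common bandwidth, and a normal base measure with fixed hyperparameters. The mean of the base measure is immaterial, since the data can be translated. We make no claim under (P) when $\int f\log_+f=\infty$. We also make no claim about rates when $\nu\ge6$, where the remainder $R$ in (5.7) need not be of smaller order than $D$.
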